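\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsfonts,amssymb}

\newcommand{\fat}{\mathrm{fat}}
\newcommand{\fatV}{\mathrm{fatV}}
\newcommand{\fatS}{\mathrm{fatS}}
\newcommand{\fatG}{\mathrm{fatG}}
\newcommand{\cL}{{\cal L}}
\newcommand{\E}{{\bf E}}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\Ent}{{\bf H}}
\newcommand{\Inf}{{\bf I}}
\newcommand{\R}{{\bf R}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\qed}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\bf Prediction and the Total Margin of a Shattered Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that any class of $[0,1]$-valued functions can be learned in the
prediction model with expected absolute error $\gamma+O(S/m)$, where $m$ is
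the sample size and $S$ is the largest value of $\sum_i(\gamma_i-\gamma)_+$
over sets of at most $m$ points shattered with individual margins $\gamma_i$.
This quantity is at most half the dimension $\fatV(\gamma)$ in the bound of
Bartlett and Long, and replacing one by the other can improve the rate of
convergence by a power of $m$. We give lower bounds showing that, after
conditioning on one example, $S/m$ is the order of the best possible
$\gamma$-insensitive error for every convex class, at every scale and sample
size. The same proof shows that $O((\fat(\gamma)+\log(1/\delta))/\epsilon)$
examples suffice to approximate the target to within $\gamma$ outside a set of
probability $\epsilon$, with no loss in the scale and no extra logarithmic
factor.
\end{abstract}

\section{Introduction}

Suppose that $f$ is an unknown member of a known class $F$ of $[0,1]$-valued
functions. Points $x_1,\ldots,x_m$ are drawn independently from an unknown
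distribution, and a learner who has seen $f(x_1),\ldots,f(x_{m-1})$ must guess
$f(x_m)$. Let $\cL(F,m)$ be the least expected absolute error that can be
guaranteed. This is the real-valued form of the prediction model of Haussler,
Littlestone and Warmuth \cite{HLW}. Bartlett and Long \cite{BL} proved
that\footnote{This is the form given in their 2023 correction. The gap in the
original proof was found by Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy
\cite{ACSZ}, who also gave a repair and a high-probability bound.}
\begin{equation}\label{e:old}
\cL(F,m)\le \gamma+\frac{\fatV_F(\gamma)}{m}
\end{equation}
for every $\gamma>0$, where $\fatV$ is the scale-sensitive dimension of Alon,
Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}.

The bound (\ref{e:old}) charges $1/m$ for each shattered point, even if its
margin barely exceeds $\gamma$. In this paper, we show that a point need only
be charged for the amount by which its margin exceeds $\gamma$. Allow each
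point of a shattered set its own margin $\gamma_i$, and let
$\fatS_F(\gamma,m)$ be the supremum of $\sum_i(\gamma_i-\gamma)_+$ over
shattered sets of at most $m$ points. We prove that, for an absolute constant
$C$, every class $F$ and every $\gamma\ge0$,
\begin{equation}\label{e:new}
\cL(F,m)\le \gamma+C\,\frac{\fatS_F(\gamma,m)}{m}.
\end{equation}
The coefficient of $\gamma$ is still $1$, and
\[
\fatS_F(\gamma,m)\le\min\left\{\frac{\fatV_F(\gamma)}{2},\
\int_\gamma^{1/2}\min\{m,\fat_F(t)\}\,dt\right\},
\]
where $\fat$ is the fat-shattering function of Kearns and Schapire \cite{KS}.
So (\ref{e:new}) contains (\ref{e:old}), apart from the constant in the second
term,\footnote{Our $C$ is about $10^6$, and we have not tried to reduce it.
When $\fatS$ and $\fatV$ are comparable, (\ref{e:old}) is numerically the
better bound. Also, our strategy is obtained nonconstructively.} and it can be
much stronger. For example, if $\fat_F(\gamma+s)\le s^{-q}$ for all $s>0$,
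where $q>1$, we get
\[
\cL(F,m)\le\gamma+O\big(m^{-1/q}\big),
\]
and we show that this rate is the best possible. From (\ref{e:old}) one gets
only $\gamma+O(m^{-1/(q+1)})$.

The strongest earlier bound of this kind that we know is due to H{\o}gsgaard,
Larsen and Zou \cite{HLZ}. They showed that the median of three functions that
interpolate independent samples errs by more than $t$ with probability
$O(d_F(t)/m)$, where $d_F$ is the scaled graph dimension of Attias et al.\
\cite{AHKKV}. Integrating over $t$, and using\footnote{Among the $2^d$
functions that graph-shatter $d$ points, either the sets on which they lie
above the witness, or the sets on which they lie below it, take at least
$2^{d/2}$ values. Now apply Sauer's lemma.} $d_F(t)=O(\fat_F(t/2))$, gives
\begin{equation}\label{e:hlz}
\cL(F,m)\le2\gamma+O\left(\frac1m\int_\gamma^{1/2}\min\{m,\fat_F(t)\}\,dt\right).
\end{equation}
Our bound improves on (\ref{e:hlz}) in two ways. It replaces $2\gamma$ by
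$\gamma$. It also asks that a single set be shattered at all scales at once,
which can save a factor of $\log m$ even when $\gamma=0$. Our lower bounds show
that little remains to be saved: for each convex class, $\fatS$ determines the
expected amount by which the error exceeds $\gamma$, up to a constant factor
and the effect of one example.

Next, we consider the probability of an error larger than $\gamma$. We show
that it can be made at most $\epsilon$, with confidence $1-\delta$, using
\[
O\left(\frac1\epsilon\left(\fat_F(\gamma)+\log\frac1\delta\right)\right)
\]
examples. Here $\fat_F(\gamma)$ may be replaced by $d_F(2\gamma)$, where
\cite{HLZ} requires $d_F(\gamma)$; the ratio of these two can be infinite. The
earlier bound of Anthony and Bartlett \cite{AB} has both a finer scale and
extra logarithmic factors. For agnostic learning and uniform convergence, the
optimal scale was reached by Long \cite{Long} and by Aiyer et al.\
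\cite{AMMSW}, and the optimal rate at that scale by Alon, Hanneke, Moran and
Waknine \cite{AHMW}. In those problems the dependence on $\epsilon$ is
quadratic.

The proof of (\ref{e:old}) treats each threshold as a separate binary problem.
We instead take a prior under which prediction is hard, and build a shattered
set from it by a random walk on the class. The walk changes one function value
at a time, and makes small changes before large ones. An entropy argument turns
its coin flips into a set with a large total margin.

\section{Definitions}

\subsection{Definitions for the prediction model}

Throughout, $X$ is a countable set, so that no question of measurability
arises, and $F$ is a nonempty set of functions from $X$ to $[0,1]$. For
$p\ge0$, let $t_+^p$ be $t^p$ if $t>0$ and $0$ otherwise. For $\gamma\ge0$,
define the loss
\[
\ell_{\gamma,p}(z,y)=(|z-y|-\gamma)_+^p .
\]
Thus $\ell_{0,1}$ is the absolute loss, $\ell_{\gamma,1}$ is the
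$\gamma$-insensitive loss, and $\ell_{\gamma,0}$ is the indicator of an error
larger than $\gamma$. Each of these losses is lower semicontinuous in $z$.

A {\em prediction strategy} $A$ takes a finite sequence of labelled examples
and a point of $X$, and returns an element of $[0,1]$. Define
\[
\cL_{\gamma,p}(F,m)=\inf_A\sup_{D,f}\E\,\ell_{\gamma,p}
\Big(A\big((x_j,f(x_j))_{j<m},x_m\big),f(x_m)\Big),
\]
where $f\in F$, and $x_1,\ldots,x_m$ are independent with distribution $D$. Let
$\cL=\cL_{0,1}$, and notice that $\cL(F,m)\le\gamma+\cL_{\gamma,1}(F,m)$.

\subsection{Definitions relating to shattering}

We say $F$ {\em shatters $x_1,\ldots,x_d$ with margins
$\gamma_1,\ldots,\gamma_d>0$} if there are thresholds $r_1,\ldots,r_d$ and
functions $f_b\in F$, one for each $b\in\{0,1\}^d$, such that
\[
\begin{array}{ll}
f_b(x_i)\ge r_i+\gamma_i&\mbox{if $b_i=1$,}\\
f_b(x_i)\le r_i-\gamma_i&\mbox{if $b_i=0$.}
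\end{array}
\]
Then $\fat_F(\gamma)$ is the supremum of the $d$ for which this is possible
with all margins equal to $\gamma$, and $\fatV_F(\gamma)$ is the same with all
thresholds equal as well. Define
\[
\fatS^p_F(\gamma,m)=\sup\sum_{i=1}^d(\gamma_i-\gamma)_+^p,
\]
the supremum being over all $0\le d\le m$ and all margins with which $F$
shatters some $d$ points. We omit $p$ when it is $1$.

Call the shattering {\em pinned} if, for each $i$, one of the two inequalities
above is an equality for every $b$ to which it applies. Define
$\fatG^p_F(\gamma,m)$ like $\fatS^p_F(\gamma,m)$, but using only pinned
shatterings. Clearly $\fatG^p_F\le\fatS^p_F$.

Pinned shattering is a variant of graph shattering \cite{AHKKV}. The {\em graph
dimension} $d_F(t)$ is the supremum of the $d$ for which there are
$x_1,\ldots,x_d$ and a witness $u\in F$ such that, for every
$T\subseteq\{1,\ldots,d\}$, some $f\in F$ has $|f(x_i)-u(x_i)|>t$ for $i\in T$
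and $f(x_i)=u(x_i)$ for $i\notin T$.

\subsection{Entropy and other notation}

Let $[n]=\{1,\ldots,n\}$. For a vector $v$, we write $v_J$ for its components
in $J$, and use $v_{<s}$, $v_{\ge s}$ and $v_{-i}$ in the obvious way. For
$\xi=(x_1,\ldots,x_n)$, let $F_{|\xi}=\{(f(x_1),\ldots,f(x_n)):f\in F\}$. A set
of binary vectors {\em shatters} a set $M$ of indices if its restriction to $M$
is $\{0,1\}^M$.

Entropy $\Ent$ and mutual information $\Inf$ use natural logarithms, and
$h_2(q)$ is the entropy of a coin with bias $q$. A pair $(Y,Y')$ is {\em
exchangeable} if it has the same distribution as $(Y',Y)$. We will twice use
summation by parts: if $0\le\rho_1\le\cdots\le\rho_k$, then
\begin{equation}\label{e:abel}
\sum_{t\ge s}a_t\le\sum_{t\ge s}b_t\ \mbox{ for all $s$}
\qquad\Longrightarrow\qquad
\sum_s\rho_sa_s\le\sum_s\rho_sb_s.
\end{equation}

\section{Prediction of $[0,1]$-valued functions and $\fatS$}
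\label{s:main}

This section proves our main result.

\begin{theorem}\label{t:main}
For each $p\ge0$ there is a constant $C_p$ such that, for any $F$, any
$\gamma\ge0$ and any positive integer $m$,
\[
\cL_{\gamma,p}(F,m)\le C_p\frac{\fatG^p_F(\gamma,m)}{m}
\le C_p\frac{\fatS^p_F(\gamma,m)}{m}.
\]
In particular, $\cL(F,m)\le\gamma+C_1\,\fatS_F(\gamma,m)/m$.
\end{theorem}

By a minimax argument, it is enough to predict each component of a random
vector $Y\in F_{|\xi}$ from the others, when the distribution of $Y$ is known.
If this is hard, then $Y$ can often be exchanged for a vector that differs from
it substantially in just one component. Making many such exchanges, each
decided by a coin flip, produces many patterns around the starting vector, and
we would like to conclude that a set with a large total margin is shattered.
The difficulty is that a large change may overwrite an earlier, smaller change
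in the same component. We therefore look only at a sparse random set of
components that are never overwritten, and show that knowing this set reveals
little about the coins.

We begin with a weighted entropy form of Sauer's lemma. Its proof is the
shifting argument of Alon \cite{Alon} and Frankl \cite{Frankl} (see also
\cite{Haussler}), applied to a distribution instead of a set.

\begin{lemma}\label{l:sauer}
Let $Z$ be a random element of $\{0,1\}^k$, and let
$0\le\rho_1\le\cdots\le\rho_k$. Suppose $\sum_{s\in M}\rho_s\le W$ for every
$M$ shattered by the support of $Z$. Then for all $0<\lambda<1$,
\[
\sum_s\rho_s\Ent(Z_s\mid Z_{<s})\le\lambda\sum_s\rho_s+W\ln\frac1\lambda .
\]
\end{lemma}
{\bf Proof}: Let $P_{k+1}$ be the distribution of $Z$. For $s=k,\ldots,1$,
obtain $P_s$ from $P_{s+1}$ as follows. For each pair of vectors that differ
only in component $s$, give the larger of their two probabilities to the vector
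with $0$ in that component, and the smaller to the other.

We claim that if $P_s(z)>0$, then $\{t\ge s:z_t=1\}$ is shattered by the
nonempty set of vectors $y$ in the support of $Z$ with $y_{<s}=z_{<s}$. This is
trivial for $s=k+1$. It follows for smaller $s$ by induction, since $P_{s+1}$
is positive on at least one member of the pair containing $z$, and on both if
$z_s=1$. Hence, if $Z'$ has distribution $P_1$ and $q_s=\Pr(Z'_s=1)$, then
$\sum_s\rho_sq_s\le W$.

Passing from $P_{k+1}$ to $P_s$ only permutes probabilities among vectors with
the same first $s-1$ components. So, under $P_s$, the conditional entropy of
the remaining components given these is still $\Ent(Z_{\ge s}\mid Z_{<s})$.
Passing from $P_s$ to $P_1$ does not change the joint distribution of the
remaining components. Therefore
\[
\sum_{t\ge s}\Ent(Z_t\mid Z_{<t})=\Ent(Z_{\ge s}\mid Z_{<s})
\le\Ent(Z'_{\ge s})\le\sum_{t\ge s}h_2(q_t).
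\]
Now apply (\ref{e:abel}), together with
$h_2(q)\le q\ln\frac{1+\lambda}{\lambda}+(1-q)\ln(1+\lambda)
\le\lambda+q\ln\frac1\lambda$. \qed

The next lemma is the main step.

\begin{lemma}\label{l:walk}
Let $Y$ be a random vector with finite support $V\subseteq\R^n$. For each
$i\in[n]$, suppose we are given
\begin{itemize}
\item a random vector $Y^i$ such that $(Y,Y^i)$ is exchangeable and
$Y^i_{-i}=Y_{-i}$,
\item a function $e_i:\R\to[0,\infty)$, and
\item a set $E_i\subseteq\R^2$ such that $(a,b)\in E_i$ implies
$(b,a)\notin E_i$ and $e_i(a)\ge e_i(b)$.
\end{itemize}
Call $u\in V$ a {\em base} for $S\subseteq[n]$ if, for every $T\subseteq S$,
there is a $v\in V$ with $(u_i,v_i)\in E_i$ for $i\in T$ and $v_i=u_i$ for
$i\in S\setminus T$. Let $W$ be the maximum of $\sum_{i\in S}e_i(u_i)$ over all
$S$ and all bases $u$ for $S$, and let
\[
N=\sum_i\E\,e_i(Y_i),\qquad
G=\sum_i\E\big[e_i(Y_i)\,\ind\{(Y_i,Y^i_i)\in E_i\}\big].
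\]
Then for all $0<\lambda<1$,
\[
G\le12\lambda N+204\,W\ln\frac1\lambda .
\]
\end{lemma}
{\bf Proof}: Let $\bar e_i(a)$ be $e_i(a)$ rounded down to an integer power of
$2$, or $0$ if $e_i(a)=0$. Define $\bar G$ like $G$, with $\bar e_i$ in place
of $e_i$, so that $\bar G\ge G/2$.

{\em The walk.} List the pairs $(\rho,i)$ for which $i\in[n]$ and $\rho$ is a
positive value of $\bar e_i(v_i)$, $v\in V$, in nondecreasing order of $\rho$.
Call them $(\rho_1,i_1),\ldots,(\rho_k,i_k)$. The walk starts at a vector $u$
distributed like $Y$, and takes $k$ steps. Suppose that before step $s$ it is
at $y$, and write $i=i_s$. Draw a proposal $y'$ from the conditional
distribution of $Y^i$ given $Y=y$, and then flip a fair coin
$\sigma_s\in\{0,1\}$. Call the proposal
\[
\begin{array}{ll}
\mbox{a {\em descent}}&\mbox{if $(y_i,y'_i)\in E_i$ and $\bar e_i(y_i)=\rho_s$,}\\
\mbox{an {\em ascent}}&\mbox{if $(y'_i,y_i)\in E_i$ and $\bar e_i(y'_i)=\rho_s$.}
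\end{array}
\]
The walk moves to $y'$ if the proposal is a descent or an ascent and
$\sigma_s=1$. Otherwise it stays at $y$.

If $y$ is distributed like $Y$, then $(y,y')$ is exchangeable, and swapping $y$
with $y'$ swaps descents with ascents. By induction, the position of the walk
is always distributed like $Y$, and at each step descents and ascents are
proposed with equal probability. Let $\omega_s$ indicate that a descent is {\em
proposed} at step $s$, and let $\alpha_s$ indicate that an ascent is {\em
made}. Then
\begin{equation}\label{e:station}
\sum_s\rho_s\E\,\omega_s=\bar G,\qquad\sum_s\rho_s\E\,\alpha_s=\bar G/2 .
\end{equation}

A move at step $t$ leaves in component $i_t$ a value $a$ with
$\bar e_{i_t}(a)\le\rho_t$, and every later step $s$ on the same component has
$\rho_s\ge2\rho_t$. Hence:
\begin{equation}\label{e:first}
\mbox{if $\omega_s=1$, then component $i_s$ has not yet moved, and
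$\rho_s=\bar e_{i_s}(u_{i_s})$.}
\end{equation}
In particular, at most one descent is proposed in each component. Let $U$ be
the set of components in which an ascent is ever made. If $\omega_s=1$ and
$i_s\in U$, then an ascent is made in component $i_s$ at some step $t>s$, and
$\rho_t\ge2\rho_s$. So (\ref{e:station}) gives
\begin{equation}\label{e:overwrite}
\sum_s\rho_s\E\big[\omega_s\ind\{i_s\in U\}\big]
\le\frac12\sum_t\rho_t\E\,\alpha_t=\frac{\bar G}4 .
\end{equation}

When the walk is over, form a set $B$ by including each element of
$[n]\setminus U$ independently with probability $\theta=1/17$. Define
\[
Z_s=\omega_s\sigma_s\ind\{i_s\in B\}.
\]
Let $\Gamma$ be the whole history of the walk (its start, proposals and coins),
and let $\Gamma_s$ be the history up to and including the proposal at step $s$,
but not $\sigma_s$. We will bound
\[
\Phi=\sum_s\rho_s\Ent(Z_s\mid\Gamma_s,B)
\]
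from above and from below.

{\em The upper bound.} Condition on values of $u$ and $B$. Let $J$ be the set
of steps $s$ with $i_s\in B$ and $\rho_s=\bar e_{i_s}(u_{i_s})$. These steps
act on distinct components, and, by (\ref{e:first}), $Z_s=0$ for $s\notin J$.
Let $v\in V$ be the final position of the walk. For $s\in J$ and $i=i_s$, no
ascent is made in component $i$, so $v_i=u_i$ if $Z_s=0$, and
$(u_i,v_i)\in E_i$ if $Z_s=1$. Thus, if the conditional support of $Z_J$
shatters $M\subseteq J$, then $u$ is a base for $\{i_s:s\in M\}$, and
$\sum_{s\in M}\rho_s\le W$.

Apply Lemma~\ref{l:sauer} to $Z_J$, and average over $u$ and $B$. Since
$(Z_{<s},u)$ is a function of $(\Gamma_s,B)$,
\begin{equation}\label{e:upper}
\Phi\le\sum_s\rho_s\Ent(Z_s\mid Z_{<s},u,B)
\le\lambda\,\E\sum_{i\in B}e_i(u_i)+W\ln\frac1\lambda
\le\lambda\theta N+W\ln\frac1\lambda .
\end{equation}

{\em The information in $B$.} Let $I_s=\Inf(\sigma_s;B\mid\Gamma_s)$. Let $U_s$
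be the set of components in which an ascent is made before step $s$, and let
$\pi_s$ be the distribution of a set that includes each element of
$[n]\setminus U_s$ independently with probability $\theta$. Then $\pi_s$ is
determined by $\Gamma_s$, and
$\Pr(B\mid\Gamma)/\pi_s(B)=(1-\theta)^{-|U\setminus U_s|}$. The chain rule and
the nonnegativity of relative entropy give
\[
\sum_{t\ge s}I_t\le\Inf(\Gamma;B\mid\Gamma_s)
\le\E\ln\frac{\Pr(B\mid\Gamma)}{\pi_s(B)}
=\ln\frac{17}{16}\;\E|U\setminus U_s|
\le\frac1{16}\sum_{t\ge s}\E\,\alpha_t .
\]
By (\ref{e:abel}) and (\ref{e:station}),
\begin{equation}\label{e:info}
\sum_s\rho_sI_s\le\frac{\bar G}{32}.
\end{equation}

{\em The lower bound.} Fix $s$, and let $i=i_s$. For the moment, condition on a
value of $\Gamma_s$ for which $\omega_s=1$; the coin $\sigma_s$ is still fair.
For $b\in\{0,1\}$ and $T\subseteq[n]\setminus\{i\}$, let
\[
Q_b(T)=\Pr(B\setminus\{i\}=T\mid\sigma_s=b),\qquad
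Q'_b(T)=\Pr(B\setminus\{i\}=T,\ i\notin U\mid\sigma_s=b).
\]
Then $\Pr(B=T\cup\{i\},\ \sigma_s=b)=\theta Q'_b(T)/2$, and $Z_s=\sigma_s$
whenever $i\in B$. Since $h_2(q)\ge(2\ln2)\min\{q,1-q\}$,
\[
\Ent(Z_s\mid B)\ge(\theta\ln2)\sum_T\min\{Q'_0(T),Q'_1(T)\}.
\]
Now $Q'_b\le Q_b$, and $\sum_b\sum_T(Q_b(T)-Q'_b(T))=2\Pr(i\in U)$. So the last
sum is at least $1-\tau-2\Pr(i\in U)$, where $\tau$ is the total variation
distance between $Q_0$ and $Q_1$. Both are at distance $\tau/2$ from their
average, so Pinsker's inequality gives
$\Inf(\sigma_s;B)\ge\Inf(\sigma_s;B\setminus\{i\})\ge\tau^2/2$. Hence
$\tau\le1/8+2\tau^2\le1/8+4\,\Inf(\sigma_s;B)$.

Averaging over $\Gamma_s$, we obtain
\[
\Ent(Z_s\mid\Gamma_s,B)\ge(\theta\ln2)
\left(\frac78\E\,\omega_s-4I_s-2\E\big[\omega_s\ind\{i_s\in U\}\big]\right).
\]
Multiply by $\rho_s$ and sum. By (\ref{e:station}), (\ref{e:info}) and
(\ref{e:overwrite}),
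\[
\Phi\ge(\theta\ln2)\left(\frac78-\frac18-\frac12\right)\bar G
\ge\frac{\theta\ln 2}{8}\,G\ge\frac{\theta G}{12}.
\]
Comparing this with (\ref{e:upper}) proves the lemma. \qed

For the rest of the section, fix $F$, $\gamma$ and $p$, and write
$\ell=\ell_{\gamma,p}$ and
\[
w(a,b)=(|a-b|-2\gamma)_+^p .
\]
The exchanges needed for Lemma~\ref{l:walk} come from pairing opposite
quantiles. This is what preserves the scale $\gamma$ exactly.

\begin{lemma}\label{l:pair}
For any finitely supported distribution $\nu$ on $[0,1]$, there are an
exchangeable pair $(a,a')$ with marginals $\nu$, and a constant $z\in[0,1]$,
such that $\ell(z,a)\le w(a,a')$ almost surely.
\end{lemma}
{\bf Proof}: Let $q$ be the quantile function of $\nu$, and take
$(a,a')=(q(t),q(1-t))$ with $t$ uniform on $(0,1)$. For $0<t\le1/2$, let $J_t$
be the closed interval whose endpoints are $q(t)+\gamma$ and $q(1-t)-\gamma$,
in either order. If $t\le t'\le1/2$, then
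\[
\min J_t\le q(t)+\gamma\le q(t')+\gamma\le\max J_{t'},\qquad
\min J_{t'}\le q(1-t')-\gamma\le q(1-t)-\gamma\le\max J_t .
\]
So these intervals, of which there are finitely many, meet pairwise, and hence
have a common point $z$. Every point of $J_t$ is within
$\gamma+(q(1-t)-q(t)-2\gamma)_+$ of both $q(t)$ and $q(1-t)$. Moving $z$ to the
nearest point of $[0,1]$ does not increase these distances. \qed

Given a finitely supported random vector $Y\in[0,1]^n$, a set $J\subseteq[n]$
and $i\notin J$, define the Bayes risk
\[
R(i\mid J)=\min_g\E\,\ell(g(Y_J),Y_i),
\]
where $g$ ranges over $[0,1]$-valued functions. Let
$K_p=6528\cdot4^p\ln(192\cdot2^p)$.

\begin{lemma}\label{l:center}
Let $\xi=(x_1,\ldots,x_n)$, and let $Y$ have finite support
$V\subseteq F_{|\xi}$. Then for every $z\in[0,1]^n$,
\[
\sum_iR(i\mid[n]\setminus\{i\})\le\frac14\sum_i\E\,\ell(z_i,Y_i)
+K_p\,\fatG_F^p(\gamma,n).
\]
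\end{lemma}
{\bf Proof}: For each $i$, apply Lemma~\ref{l:pair} to the conditional
distribution of $Y_i$ given $Y_{-i}$. This gives a vector $Y^i$ as in
Lemma~\ref{l:walk}, with $R(i\mid[n]\setminus\{i\})\le\E\,w(Y_i,Y^i_i)$.

Let $e_i(a)=\ell(z_i,a)$. Write $a\succ_ib$ if $|a-z_i|>|b-z_i|$, or if these
distances are equal and $a>b$. If $a\succ_ib$, then $e_i(a)\ge e_i(b)$ and
$|a-b|-2\gamma\le2(|a-z_i|-\gamma)$, so that $w(a,b)\le2^pe_i(a)$. Let
\[
E_i=\{(a,b):a\succ_ib\mbox{ and }w(a,b)>e_i(a)/16\}.
\]
Then for all $a$ and $b$,
\[
w(a,b)\le\frac{e_i(a)+e_i(b)}{16}+2^pe_i(a)\ind\{(a,b)\in E_i\}
+2^pe_i(b)\ind\{(b,a)\in E_i\}.
\]
Take expectations, use exchangeability, and apply Lemma~\ref{l:walk} with
$\lambda=2^{-p}/192$. In the notation of that lemma,
\[
\sum_iR(i\mid[n]\setminus\{i\})\le\frac N8+2^{p+1}G
\le\frac N4+408\cdot2^p\,W\ln(192\cdot2^p).
\]

It remains to show that $W\le16\cdot2^p\,\fatG^p_F(\gamma,n)$. Let $u$ be a
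base for $S$. For $i\in S$, the set $V_i=\{v_i:v\in V,\ (u_i,v_i)\in E_i\}$ is
finite and nonempty. Its elements differ from $u_i$ and are no farther from
$z_i$ than $u_i$ is, so they all lie on the same side of $u_i$. Let $b_i$ be
the one nearest to $u_i$, and put $r_i=(u_i+b_i)/2$ and
$\gamma_i=|u_i-b_i|/2$. By the definition of a base, $F$ shatters
$(x_i)_{i\in S}$ with these thresholds and margins, and the shattering is
pinned at the values $u_i$. Finally,
$e_i(u_i)<16\,w(u_i,b_i)=16\cdot2^p(\gamma_i-\gamma)_+^p$. \qed

Next, we remove the term involving $z$, by letting $z$ be the best prediction
from half of the data. (Conditioning on a random set of components is also the
device of Haussler's packing argument \cite{Haussler}.)

\begin{lemma}\label{l:bayes}
Under the assumptions of Lemma~\ref{l:center},
\[
\sum_iR(i\mid[n]\setminus\{i\})\le4K_p\,\fatG^p_F(\gamma,n).
\]
\end{lemma}
{\bf Proof}: For $k\in[n]$, let $R_k$ be the average of $R(i\mid J)$ over all
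$J$ of size $k-1$ and all $i\notin J$. We wish to bound $nR_n$. Choose $k$ to
maximize $kR_k$, and let $j=\lceil k/2\rceil$. Then $R_j\le(k/j)R_k\le2R_k$.

Let $J$ and $T$ be disjoint subsets of $[n]$ with $|J|=j-1$ and
$|T|=k-j+1\ge k/2$. For $i\in T$, let $g_i$ attain $R(i\mid J)$. Apply
Lemma~\ref{l:center} to the conditional distribution of $Y_T$ given $Y_J$, with
$z_i=g_i(Y_J)$, and average over $Y_J$. This gives
\[
\sum_{i\in T}R\big(i\mid(J\cup T)\setminus\{i\}\big)
\le\frac14\sum_{i\in T}R(i\mid J)+K_p\,\fatG^p_F(\gamma,n).
\]
Averaging over all such $J$ and $T$,
\[
|T|R_k\le\frac{|T|R_j}4+K_p\,\fatG^p_F(\gamma,n)
\le\frac{|T|R_k}2+K_p\,\fatG^p_F(\gamma,n).
\]
Therefore $nR_n\le kR_k\le2|T|R_k\le4K_p\,\fatG^p_F(\gamma,n)$. \qed

What remains is a standard combination of minimax, compactness (compare
\cite{ADDST}) and the permutation argument of \cite{HLW}.

\medskip\noindent
{\bf Proof} (of Theorem~\ref{t:main}): Let $C_p=8K_p$. Fix a sequence $\xi$ of
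$n$ distinct points, and let $M=4K_p\,\fatG^p_F(\gamma,n)$. A {\em rule} is a
sequence $g=(g_1,\ldots,g_n)$ of functions from $[0,1]^{n-1}$ to $[0,1]$, and
its loss on $v$ is $L(g,v)=\sum_i\ell(g_i(v_{-i}),v_i)$.

Let $V\subseteq F_{|\xi}$ be finite and nonempty, and let $\eta>0$. The convex
hull of the vectors $(L(g,v))_{v\in V}$ meets $(-\infty,M+\eta)^V$. For
otherwise a separating hyperplane would give a distribution on $V$ under which
every rule has expected loss at least $M+\eta$, contrary to
Lemma~\ref{l:bayes}. So there is a random rule $g$, with finitely many values,
for which $\E L(g,v)<M+\eta$ for all $v\in V$. Let $\bar g$ be its pointwise
median. Whatever the true value is, a random prediction is, with probability at
least $1/2$, at least as far from it as the median is. Hence
$L(\bar g,v)\le2(M+\eta)$ for all $v\in V$.

The set of rules is compact in the product topology, and $L(\cdot,v)$ is lower
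semicontinuous. We have shown that the closed sets
$\{g:L(g,v)\le2(M+\eta)\}$, for $v\in F_{|\xi}$ and $\eta>0$, have the finite
intersection property. So one rule has $L(g,v)\le2M$ for all $v\in F_{|\xi}$.

Fix an ordering and such a rule for each finite subset of $X$, and define a
strategy $A$ as follows. If the test point occurs among the examples, $A$
returns its label. Otherwise, $A$ uses the rule for the set consisting of the
test point and the points of the examples. (If the examples give some point two
labels, $A$ returns $0$.) For any $x_1,\ldots,x_m$ and $f\in F$,
\begin{equation}\label{e:loo}
\sum_{i=1}^m\ell\Big(A\big((x_j,f(x_j))_{j\ne i},x_i\big),f(x_i)\Big)
\le C_p\,\fatG^p_F(\gamma,m),
\end{equation}
since repeated points contribute nothing, and the other terms are distinct
terms of the loss of a single rule. As $A$ ignores the order of the examples,
all $m$ terms have the same expectation when $x_1,\ldots,x_m$ are independent
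with distribution $D$. The theorem follows. \qed

\section{Bounds in terms of $\fat$ and $\fatV$}

In this section, we compare $\fatS$ and $\fatG$ with the usual dimensions.

\begin{proposition}\label{p:compare}
For $0<\gamma<1/2$,
\begin{align}
\fatS_F(\gamma,m)&\le(1/2-\gamma)\,\fatV_F(\gamma),\label{e:cV}\\
\fatS_F(\gamma,m)&\le\int_\gamma^{1/2}\min\{m,\fat_F(t)\}\,dt,\label{e:cF}\\
\fatG^0_F(\gamma,m)&\le\min\{\fat_F(\gamma),d_F(2\gamma)\}.\label{e:c0}
\end{align}
Inequality (\ref{e:cF}) also holds for $\gamma=0$.
\end{proposition}
{\bf Proof}: Take at most $m$ shattered points, with thresholds $r_i$ and
margins $\gamma_i$, and discard those with $\gamma_i\le\gamma$.

The intervals $\{r:|r-r_i|\le\gamma_i-\gamma\}$ lie in $[\gamma,1-\gamma]$. The
points whose intervals contain a given $r$ are shattered with common threshold
$r$ and margin $\gamma$, so there are at most $\fatV_F(\gamma)$ of them.
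Integrating over $r$ gives (\ref{e:cV}).

At most $\min\{m,\fat_F(t)\}$ of the margins are $t$ or more. Integrating over
$t$ gives (\ref{e:cF}), and taking $t=\gamma$ gives the first half of
(\ref{e:c0}). For the second half, use as witness the function of a pinned
shattering that takes the pinned value at every point. \qed

Both (\ref{e:cV}) and (\ref{e:cF}) can be loose at once. Let $F$ be the class
of $[0,1]$-valued functions of total variation at most $1$ on the rationals in
$[0,1]$. If $x_1<\cdots<x_d$ are shattered and $d\ge2$, then the variations of
the functions for the two alternating patterns average at least
$\sum_{i<d}(\gamma_i+\gamma_{i+1})$. So $\fatS_F(0,m)\le1$, and
Theorem~\ref{t:main} gives $\cL(F,m)=O(1/m)$. On the other hand, $\fatV_F(t)$,
$\fat_F(t)$ and $d_F(t)$ are all at least $\lfloor1/(2t)\rfloor$ for $t<1/2$.
The best that (\ref{e:old}) gives is therefore of order $m^{-1/2}$, and the
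best that (\ref{e:hlz}) gives is of order $(\log m)/m$.

The following corollary concerns classes whose dimension may become infinite at
a positive scale.

\begin{corollary}\label{c:poly}
Choose $0\le\gamma<1/2$ and $q>1$. If $\fat_F(\gamma+s)\le s^{-q}$ for all
$s>0$, then
\[
\cL(F,m)\le\gamma+\frac{C_1q}{q-1}\,m^{-1/q}.
\]
\end{corollary}
{\bf Proof}: Combine Theorem~\ref{t:main} with (\ref{e:cF}), noting that
$\int_0^\infty\min\{m,s^{-q}\}\,ds=\frac q{q-1}m^{1-1/q}$. \qed

For example, take all $[0,1]$-valued functions on the positive integers with
$|f(i)-1/2|\le\gamma+i^{-1/q}$ for every $i$, where $\gamma>0$. Here $\fatV_F$
and $\fat_F$ are infinite at scales up to $\gamma$, and equal
$\lfloor s^{-q}\rfloor$ at scale $\gamma+s\le1/2$. No choice of scale in
(\ref{e:old}) gives less than $\gamma+\Omega(m^{-1/(q+1)})$, and no choice in
(\ref{e:hlz}) gives a bound that tends to $\gamma$.

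\section{Sample complexity bounds}

Since (\ref{e:loo}) holds for every sequence of points, it can be converted to
a high-probability bound using the main theorem of Aden-Ali, Cherapanamjeri,
Shetty and Zhivotovskiy.

\begin{lemma}[\cite{ACSZ}]\label{l:acsz}
There is an absolute constant $c$ with the following property. Let $\ell$ be a
$[0,1]$-valued loss, and let $A$ be a strategy that ignores the order of its
examples. Suppose that $M_1\le M_2\le\cdots$, and that the left-hand side of
(\ref{e:loo}) is at most $M_m$ for all $m$, all $x_1,\ldots,x_m$ and all
$f\in F$. Choose $D$, $f\in F$, $0<\delta<1$, and a positive multiple $n$ of
$4$. Let $h_t$ be the function computed by $A$ from the first $t$ of $n$ random
examples. Then with probability at least $1-\delta$,
\[
\frac4{3n}\sum_{t=n/4}^{n-1}\int\ell(h_t(x),f(x))\,dD(x)
\le c\,\frac{M_n+\ln(2/\delta)}{n}.
\]
\end{lemma}

\begin{theorem}\label{t:pac}
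Choose $F$, $\gamma\ge0$, $p\ge0$ and $m\ge4$. There is a learner that, for any
$D$, $f\in F$ and $0<\delta<1$, computes from $m$ random examples a function
$h$ that with probability at least $1-\delta$ satisfies
\[
\int\ell_{\gamma,p}(h(x),f(x))\,dD(x)
\le4c\,\frac{C_p\,\fatG^p_F(\gamma,m)+\ln(2/\delta)}{m}.
\]
In particular, for $0<\gamma<1/2$ and $0<\epsilon<1$,
\[
O\left(\frac1\epsilon\left(\min\{\fat_F(\gamma),d_F(2\gamma)\}
+\ln\frac2\delta\right)\right)
\]
examples suffice to ensure $D\{x:|h(x)-f(x)|>\gamma\}\le\epsilon$ with
probability at least $1-\delta$.
\end{theorem}
{\bf Proof}: Apply Lemma~\ref{l:acsz} to the strategy of (\ref{e:loo}), with
$n=4\lfloor m/4\rfloor\ge m/2$, and let $h$ be the pointwise median of
$h_{n/4},\ldots,h_{n-1}$. As in the proof of Theorem~\ref{t:main}, the loss of
the median is at most twice the average loss. For the second statement, take
$p=0$ and use (\ref{e:c0}). \qed

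For $\{0,1\}$-valued classes, the second statement is the optimal bound for PAC
learning \cite{EHKV}, so it cannot be improved in general by more than a
constant factor. Nor can the scale be improved. If $\gamma<\gamma'<1/2$, the
class of all functions from the integers to $\{1/2-t,1/2+t\}$, with
$\gamma<t<\gamma'$, has $\fat_F(\gamma')=0$, but no prediction is within
$\gamma$ of both possible values at an unseen point.

\section{Lower bounds}

No lower bound in terms of $\fatS$ can hold for every class, since a single
exact function value may identify the target \cite{BLW}. In this section, we
show that Theorem~\ref{t:main} is tight for every class that is convex, or is a
{\em lattice} (that is, closed under pointwise maxima and minima). The first
part of the following lemma is well known.

\begin{lemma}\label{l:corners}
Suppose $F$ is convex or a lattice, and shatters $\xi=(x_1,\ldots,x_d)$ with
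margins $\gamma_1,\ldots,\gamma_d$. Then there are $l_i$ and $u_i$, with
$u_i-l_i\ge2\gamma_i$, such that $\prod_i\{l_i,u_i\}\subseteq F_{|\xi}$.
\end{lemma}
{\bf Proof}: Suppose $F$ is convex. For $i=1,\ldots,d$ in turn, replace each
pair $f_b,f_{b'}$ whose patterns differ only in bit $i$ by two convex
combinations of them, with values $r_i-\gamma_i$ and $r_i+\gamma_i$ at $x_i$.
The equalities and inequalities at the other points are preserved.

Suppose $F$ is a lattice. Let $g_0$ be the function for the all-zero pattern,
let $g_i$ be the function for the pattern whose only $1$ is in bit $i$, and let
$g$ be the maximum of $g_0$ and all $\min\{g_i,g_j\}$ with $1\le i<j\le d$. Put
$l_i=g(x_i)$ and $u_i=g_i(x_i)$. Then $g_j(x_i)\le l_i\le r_i-\gamma_i$ for
$j\ne i$. So the maximum of $g$ and $\{g_j:j\in T\}$ takes the value $u_i$ at
$x_i$ if $i\in T$, and $l_i$ otherwise. \qed

To get an exact statement, we must allow for the effect of one example; the
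constant functions form a convex class that is learned perfectly from one
example. Let $F_{x,y}=\{f\in F:f(x)=y\}$. The proof of the lower bound follows
Ehrenfeucht, Haussler, Kearns and Valiant \cite{EHKV} and Simon \cite{Simon}.

\begin{theorem}\label{t:lower}
Suppose $F$ is convex or a lattice. Choose $\gamma\ge0$, $p\ge0$ and $m\ge2$,
and let $S$ be the supremum of $\fatS^p_{F_{x,y}}(\gamma,m)$ over all $(x,y)$
for which $F_{x,y}$ is nonempty. Then
\[
\frac{S}{2em}\le\cL_{\gamma,p}(F,m)\le\frac{C_pS}{m-1}.
\]
Furthermore, $\fatS^p_F(\gamma,m)-1\le S\le\fatS^p_F(\gamma,m)$.
\end{theorem}
{\bf Proof}: For the upper bound, let $(x,y)$ be the first example, and apply
Theorem~\ref{t:main} to $F_{x,y}$ using the remaining examples.

For the lower bound, suppose $F_{x,y}$ shatters $x_1,\ldots,x_d$ with margins
$\gamma_1,\ldots,\gamma_d$, where $d\le m$. This class is again convex or a
lattice, so Lemma~\ref{l:corners} applies. Choose a target in $F_{x,y}$ whose
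values at the $x_i$ are independent and uniform on $\{l_i,u_i\}$. Let $D$ give
probability $1/m$ to each $x_i$, and the rest to $x$. With probability
$\frac1m(1-\frac1m)^{m-1}\ge\frac1{em}$, the test point is $x_i$ and is not
among the examples. Given this, any strategy errs by at least $\gamma_i$ with
probability at least $1/2$. So its expected loss is at least
$\frac1{2em}\sum_i(\gamma_i-\gamma)_+^p$, on average over the target, and hence
for some target.

Finally, if $F$ shatters $x_1,\ldots,x_d$, then by Lemma~\ref{l:corners} the
class $F_{x_d,l_d}$ shatters the first $d-1$ of them with the same margins. The
omitted term is at most $1$. \qed

It follows that the bound obtained from (\ref{e:cF}) is tight for every
fat-shattering function.

\begin{corollary}
For any $F$, there is a convex class $F'$ whose fat-shattering function agrees
with that of $F$ at all but countably many scales, such that for all
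$0\le\gamma<1/2$ and $m\ge2$,
\[
\cL_{\gamma,1}(F',m)\ge\frac1{2em}\int_\gamma^{1/2}\min\{m,\fat_F(t)\}\,dt .
\]
\end{corollary}
{\bf Proof}: For $i\ge1$, let $\gamma_i=\sup\{t>0:\fat_F(t)\ge i\}$, or $0$ if
there is no such $t$. Let $F'$ consist of the functions on $\{0,1,2,\ldots\}$
with $f(0)=1/2$ and $|f(i)-1/2|\le\gamma_i$ for $i\ge1$. Then
$\fat_{F'}(t)=|\{i:\gamma_i\ge t\}|$, which is $\fat_F(t)$ unless $t$ is one of
the $\gamma_i$. So the integral equals $\sum_{i\le m}(\gamma_i-\gamma)_+$. Now
apply Theorem~\ref{t:lower}, with $(x,y)=(0,1/2)$. \qed

When $\gamma>0$, these results concern the $\gamma$-insensitive loss. Our last
result shows that Corollary~\ref{c:poly} is also tight for the absolute loss,
in both the coefficient of $\gamma$ and the power of $m$.

\begin{proposition}
Choose $0\le\gamma<1/2$ and $q>1$. For every sufficiently large $m$, there is a
class $F$ with $\fat_F(\gamma+s)\le s^{-q}$ for all $s>0$, and
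\[
\cL(F,m)\ge\gamma+(2m)^{-1/q}-2^{-m}.
\]
\end{proposition}
{\bf Proof}: Let $d=2m$ and $a=d^{-1/q}$, with $m$ large enough that
$\gamma+a\le1/2$. Let $X$ be the $d$-dimensional vector space over the field
with two elements, and let $F$ consist of the functions
\[
f_v(x)=1/2+(\gamma+a)(-1)^{v\cdot x},\qquad v\in X.
\]
Since $|F|=2^d$, we have $\fat_F(\gamma+s)\le d\le s^{-q}$ for $s\le a$.
Clearly, $\fat_F(\gamma+s)=0$ for $s>a$. Let $D$ be uniform, and choose $v$
uniformly. With probability at least $1-2^{-m}$, the point $x_m$ is outside the
span of $x_1,\ldots,x_{m-1}$. In that case the two possible values of
$f_v(x_m)$ are equally likely given the examples, and any prediction has
expected error at least $\gamma+a$. Hence
$\cL(F,m)\ge(\gamma+a)(1-2^{-m})\ge\gamma+a-2^{-m}$. \qed

\end{document}
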